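\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=(\alph*)}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{The generative bootstrap without a limit law:\\ isotonic least squares in several dimensions}
\author{Claude}
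\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bootstrap is most useful for an estimator whose distribution cannot be derived, yet its validity is usually proved by deriving that distribution. This paper treats the isotonic least squares estimator with $d\ge2$ covariates without using a limit law. We assume a $C^1$ regression function with positive partial derivatives on $[0,1]^d$, a positive $C^1$ design density, and bounded independent errors with a regular density. Resampling from a learned generator is shown to reproduce the law of the estimation error, in Kolmogorov distance averaged over the evaluation point. It suffices that the total variation error of the generator be $o_{\Pb}(n^{-1/d})$ for $d\ge3$, or $o_{\Pb}(n^{-1/4}\log^{-3/2}n)$ for $d=2$. The generator need not be smooth. Bootstrap intervals then have asymptotically exact coverage outside a set of points of vanishing volume. More generally, a total variation tolerance guarantees this consistency if and only if the estimator has, on average, no approximate atoms of that width. In the plane, if the true and generated densities are uniformly $C^2$, a polylogarithmic Wasserstein rate is enough.
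\end{abstract}

\section{Introduction}

The bootstrap of \citet{efron1979} was meant to replace distribution theory by simulation. Its justification, however, usually rests on distribution theory: one finds the limit law of an estimator and shows that the resampled estimator has the same limit. This is also how the bootstrap has been repaired for cube-root estimators, where resampling from the empirical measure fails \citep{kosorok2008,sen2010,cattaneo2024}.

\citet{tran2026} proposed resampling from a learned generative model. They proved consistency for smooth M-estimators and for isotonic regression on the line, and suggested that the method may soften the curse of dimensionality. \citet{lin2026} extended the theory to empirical processes indexed by Donsker classes. In all these cases the target limit was already known. This leaves a basic question. Does a generative bootstrap work for a multivariate irregular estimator whose distribution we have no other way to approximate?

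Isotonic least squares in dimension $d\ge2$ is the natural test. Its worst-case risk is well studied \citep{chatterjee2018,han2019,han2021}. Its value at a point is a max--min of averages over upper and lower sets, and these sets do not form a Donsker class. \citet{hanzhang2020} considered a limit theory for it hard to expect, and developed one for block estimators instead. The confidence intervals of \citet{deng2021} also use block estimators. Subsampling theory \citep{politis1994} presupposes a limit law and a rate. We know of no published result that approximates the sampling distribution of the least squares estimator itself.

We give such a result in every dimension $d\ge2$, for a $C^1$ signal with positive partial derivatives, a positive $C^1$ design density, and bounded independent errors with a regular density (Assumption~\ref{as:data}). Put
\begin{equation}\label{eq:rates}
r_n=\begin{cases}n^{-1/4}(\log n)^{-3/2},&d=2,\\ n^{-1/d},&d\ge3,\end{cases}
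\qquad
\rho_n=\begin{cases}n^{-1/4}(\log n)^{1/2},&d=2,\\ n^{-1/(2d)},&d\ge3.\end{cases}
\end{equation}
Theorem~\ref{thm:main} shows that every generator with total variation error $o_{\Pb}(r_n)$ gives a consistent bootstrap and confidence intervals of asymptotically exact level. Theorem~\ref{thm:iff} characterizes the total variation tolerances that guarantee consistency, and shows that a tolerance of order $\rho_n$ does not. Both rest on Theorem~\ref{thm:anti}, which says that the estimator cannot concentrate on intervals of length $o(r_n)$. Theorem~\ref{thm:smooth} shows that in the plane, under uniform $C^2$ bounds like those of \citet{tran2026}, a polylogarithmic Wasserstein rate suffices.

All these conclusions are averaged over the evaluation point. They therefore hold outside a set of points of vanishing volume, and not necessarily at a prescribed point. We do not identify a limit law or the exact rate of the estimator.

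Section~\ref{sec:frame} describes the procedure. Sections~\ref{sec:theory} and~\ref{sec:smooth} state the results, and Section~\ref{sec:proofs} proves them. Sections~\ref{sec:supp} and~\ref{sec:aux} contain the lemmas.

\section{Generative bootstrap for isotonic least squares}\label{sec:frame}

\subsection{The framework}

Let $\cX=[0,1]^d$ carry the coordinatewise order, and call a function \emph{monotone} if it is nondecreasing in this order. We observe independent pairs $(X_i,Y_i)$, $i\le n$, with common law $P$ on $\cZ=\cX\times[-B,B]$, where
\[
Y_i=f_0(X_i)+\xi_i .
\]
The least squares fit $(\varphi_i)$ minimizes $\sum_i(Y_i-\varphi_i)^2$ subject to $\varphi_i\le\varphi_j$ whenever $X_i\le X_j$. We extend it to $\cX$ by
\begin{equation}\label{eq:ext}
\hat f_n(x)=\max\{\varphi_i:X_i\le x\},
\end{equation}
with $\hat f_n(x)=\min_i\varphi_i$ if no design point lies below $x$. The function $\hat f_n$ is monotone and $\hat f_n(X_i)=\varphi_i$.

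For a law $Q$ on $\cZ$, let $f_Q:\cX\to[-B,B]$ be any version of its regression function, with $f_P=f_0$. It need not be monotone. Define
\[
H_{n,Q}(x,t)=Q^n\{\hat f_n(x)-f_Q(x)\le t\},\qquad
\Delta_n(Q)=\int_{\cX}\sup_{t\in\R}|H_{n,Q}(x,t)-H_{n,P}(x,t)|\,dx .
\]
A \emph{generator} is a map $\hat G_n$, learned from the data, that sends noise of known distribution into $\cZ$. Let $\tilde P_n$ be the law of its output given the data and the randomness used in training. The generative bootstrap draws $n$ observations from $\tilde P_n$, refits the estimator, and centers it at $f_{\tilde P_n}$. Thus it estimates $H_{n,P}$ by $H_{n,\tilde P_n}$. If $\hat t_\beta(x)$ is the $\beta$-quantile of $H_{n,\tilde P_n}(x,\cdot)$, the interval of nominal level $1-\alpha$ is
\[
\mathcal I_n(x)=\big[\hat f_n(x)-\hat t_{1-\alpha/2}(x),\ \hat f_n(x)-\hat t_{\alpha/2}(x)\big].
\]
No rate of convergence enters this construction.

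\subsection{Examples}

Write $\TV(Q,P)=\sup_S|Q(S)-P(S)|$.

\begin{example}[Rate-optimal generators]
Suppose $P$ has a density that is H\"older of order $s$ on $\cZ$. Projecting the empirical measure onto piecewise polynomials on cubes of side $b$ gives $L^1$ risk $O(b^s+(nb^{d+1})^{-1/2})$. After taking the positive part and normalizing, one obtains a law with total variation error $O_{\Pb}(n^{-s/(2s+d+1)})$. Its conditional quantile map is a generator. This rate, even with extra logarithms, is $o(r_n)$ when
\[
s>3/2\quad(d=2),\qquad s>\frac{d+1}{d-2}\quad(d\ge3).
\]
The required smoothness tends to one as $d$ grows, and $s=2$ suffices for all $d\ge6$.
\end{example}

\begin{example}[Flows and diffusions]
By Pinsker's inequality, a flow with Kullback--Leibler error $o_{\Pb}(r_n^2)$ has total variation error $o_{\Pb}(r_n)$. Guarantees for diffusion models are often stated directly in total variation, under conditions of their own \citep{oko2023}. We take the rate as a hypothesis and do not analyze training. Clipping the output to $\cZ$ does not increase the error.
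\end{example}

\subsection{Discussion}

Comparing the real and bootstrap worlds through a coupling goes back to \citet{bickel1981}. Combining a coupling with anti-concentration, in place of a limit law, is the strategy of \citet{cck2014} for suprema of empirical processes. Here the coupling is easy, because the fit is a contraction in $\ell^1$. The difficulty is anti-concentration, since no Gaussian approximation is available.

For $d\ge3$ we slide the design upward by a small order-preserving map. This raises the signal while leaving the estimator unchanged near most points, which suggests that its law is almost invariant under a small shift. However, sliding also changes the design density, and the obvious bound on that effect is as large as the shift. The main step is to prove that the effect is of smaller order.

That step uses four classical ideas. We encode a change of intensity as a change of marks through the inverse L\'evy measure \citep{ferguson1972}. We define a limiting constant by superadditivity and scaling \citep{hammersley1972}, and pass from cells to the whole cube as in stochastic homogenization \citep{dalmaso1986}. Finally, differentiability of a convex free energy forces different optimizers to give the same value to an observable, as in the theory of disordered systems \citep{aizenman1990}.

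\section{Theory for arbitrary generators}\label{sec:theory}

The dimension $d\ge2$ and the law $P$ are fixed throughout.

\begin{assumption}[Data]\label{as:data}\leavevmode
\begin{enumerate}
\item $X$ has a positive, continuously differentiable density $p$ on $\cX$.
\item $f_0$ is continuously differentiable on $\cX$, and $\partial_jf_0\ge c_0>0$ for every $j$.
\item $\xi$ is independent of $X$ and has mean zero. Its density $g$ is positive and continuous on a bounded open interval $I$, and vanishes elsewhere.
\item Let $\Gamma$ be the distribution function of $\xi$. If $d\ge3$, the function
\[
\kappa(u)=\frac{\ind(u>0)-\Gamma(u)}{g(u)},\quad u\in I\setminus\{0\},\qquad \kappa(0)=0,
\]
is bounded. If $d=2$, then $\int\{\sqrt{g(u-\eta)}-\sqrt{g(u)}\}^2du\le C\eta^2$ for some $C$ and all $\eta$.
\end{enumerate}
\end{assumption}

Every unimodal density as in (c) has bounded $\kappa$. The condition for $d=2$ is finite Fisher information. The density proportional to $(1-u^2)_+^2$ satisfies both.

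\begin{assumption}[Generator, I]\label{as:gen}
$\TV(\tilde P_n,P)=o_{\Pb}(r_n)$.
\end{assumption}

\begin{theorem}[Bootstrap consistency]\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:gen}, $\Delta_n(\tilde P_n)=o_{\Pb}(1)$. Moreover, for every $\alpha\in(0,1)$,
\[
\int_{\cX}\big|\Pb\{f_0(x)\in\mathcal I_n(x)\}-(1-\alpha)\big|\,dx\to0 .
\]
\end{theorem}

For a real random variable $V$ and $\delta>0$, let $\cC(V;\delta)=\sup_t\Pb(t<V\le t+\delta)$. The average concentration function of the estimator under $P$ is
\[
A_n(\delta)=\int_{\cX}\cC(\hat f_n(x);\delta)\,dx .
\]
It determines exactly how accurate a generator has to be in total variation.

\begin{theorem}[Exact tolerance]\label{thm:iff}
Let Assumption~\ref{as:data} hold, and let $\delta_n\in(0,1]$ tend to zero.
\begin{enumerate}
\item $\sup\{\Delta_n(Q):\TV(Q,P)\le\delta_n\}\to0$ if and only if $A_n(\delta_n)\to0$. The supremum is over all laws on $\cZ$.
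\item These equivalent conditions fail if $\liminf_n\delta_n/\rho_n>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Anti-concentration]\label{thm:anti}
Under Assumption~\ref{as:data},
\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}A_n(\eps r_n)=0 .
\]
\end{theorem}

\begin{remark}
The critical tolerance thus lies between $r_n$ and $\rho_n$. For $d=2$ these differ only by the factor $(\log n)^2$. For $d\ge3$ the exponent lies between $1/(2d)$ and $1/d$, and we do not determine it.
\end{remark}

\begin{remark}
Two features of Theorem~\ref{thm:main} are inherent in a total variation hypothesis. First, one can alter $f_Q$ near a given point at arbitrarily small cost, so no statement at a prescribed point is possible. Second, Assumption~\ref{as:gen} makes $f_{\tilde P_n}$ more accurate in $L^1$ than $\hat f_n$. By Theorem~\ref{thm:iff}, every sufficient tolerance is negligible relative to the spread of $\hat f_n$. In the plane, the next section removes this second feature for smooth generators.
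\end{remark}

\section{Smooth generators in the plane}\label{sec:smooth}

On the line, \citet{tran2026} combine Wasserstein consistency with bounds on two derivatives of the generated density. Conditions of the same kind work for $d=2$ if a logarithmic rate is added. Let $\mathsf W_1$ denote the Wasserstein-1 distance.

\begin{assumption}[Generator, II]\label{as:smooth}\leavevmode
\begin{enumerate}
\item For a constant $\tilde K$, the law $P$ and, with probability tending to one, the law $\tilde P_n$ have $C^2$ densities on $\cZ$ whose derivatives of order at most two are bounded by $\tilde K$.
\item $\mathsf W_1(\tilde P_n,P)=o_{\Pb}((\log n)^{-80})$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Smooth generators]\label{thm:smooth}
Let $d=2$. Under Assumptions~\ref{as:data} and~\ref{as:smooth}, both conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

The exponent $80$ is not optimized. Any polynomial rate satisfies (b), so the generator may be far less accurate than the estimator being bootstrapped.

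\section{Proofs of main theorems}\label{sec:proofs}

Assumption~\ref{as:data} is in force from now on. The letters $C,c$ denote positive constants that do not depend on $n$ or on parameters that are later sent to a limit. Put $h=n^{-1/d}$ and $w_n=n\rho_n^2$, so that $w_n=nh$ for $d\ge3$. We write $|S|$ for volume, $\#S$ for cardinality, and $\one=(1,\dots,1)$.

A \emph{data set} is a finite family $D=\{(x_i,y_i)\}$. It has a fit $(\varphi_i)$, residuals $R_i=y_i-\varphi_i$, and an extension $F$ defined as in \eqref{eq:ext}. Put $F=0$ if $D$ is empty. Lemma~\ref{lem:kkt} attaches multipliers $m_{ij}\ge0$ to $D$, and we set
\[
\Lambda=\sum_{i,j}m_{ij}\|x_j-x_i\|_1 .
\]
A \emph{genuine sample} consists of $n$ independent draws from $P$. A \emph{Poisson sample} is a Poisson process with intensity measure $nP$. The two can be coupled to differ in $O(\sqrt n)$ observations on average.

The \emph{window} of $x$ is $\cW_K(x)=\{z:x-Kh\one\le z\le x\}$. We call $x$ \emph{$K$-local} for $D$ if $F(x)=\varphi_i$ for some $x_i\in\cW_K(x)$. For any finite set $S$,
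\begin{equation}\label{eq:window}
|\{x:\cW_K(x)\cap S\ne\emptyset\}|\le K^d\,\#S/n .
\end{equation}

We use three elementary facts about concentration functions. First, $\cC(V;k\delta)\le k\,\cC(V;\delta)$ for integers $k\ge1$. Second, with $\beta=\Pb(|V-V'|>\delta)$,
\begin{equation}\label{eq:couple}
\sup_t|\Pb(V\le t)-\Pb(V'\le t)|\le\beta+\cC(V;\delta),\qquad \cC(V';\delta)\le\beta+\cC(V;3\delta).
\end{equation}
Third, since $\Pb(V>t)\le\Pb(V'>t+\delta)+\Pb(V'<V+\delta)$,
\begin{equation}\label{eq:shift}
\cC(V;\delta)\le\Pb(V'<V+\delta)+\TV(\text{law of }V,\text{ law of }V').
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose deterministic $\delta_n=o(r_n)$ with $\Pb\{\TV(\tilde P_n,P)\le\delta_n\}\to1$. Theorem~\ref{thm:anti} gives $A_n(\delta_n)\to0$, and Theorem~\ref{thm:iff}(a) gives $\Delta_n(\tilde P_n)=o_{\Pb}(1)$. As $\Delta_n\le1$, also $\E\Delta_n(\tilde P_n)\to0$.

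Let $t_\beta(x)$ be the $\beta$-quantile of $H_{n,P}(x,\cdot)$, and fix a small $\eps>0$. Let $\Omega(x)$ be the event that $\sup_t|H_{n,\tilde P_n}(x,t)-H_{n,P}(x,t)|\le\eps$. On this event, $t_{\beta-\eps}(x)\le\hat t_\beta(x)\le t_{\beta+\eps}(x)$ for $\beta=\alpha/2$ and $\beta=1-\alpha/2$. Every atom of $\hat f_n(x)$ has mass at most $\cC(\hat f_n(x);\eps r_n)$. Hence the coverage error at $x$ is at most
\[
2\eps+2\,\cC(\hat f_n(x);\eps r_n)+\Pb(\Omega(x)^c).
\]
Its integral is at most $2\eps+2A_n(\eps r_n)+\eps^{-1}\E\Delta_n(\tilde P_n)$. Let $n\to\infty$ and then $\eps\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

\step{Step 1: Sufficiency.}
Suppose $A_n(\delta_n)\to0$, and take any $Q=Q_n$ with $\TV(Q,P)\le\delta_n$. With $s=\operatorname{sign}(f_Q-f_0)$,
\begin{equation}\label{eq:center}
\int|f_Q-f_0|\,dP_X=\int sf_Q\,d(P_X-Q_X)+\int s(x)y\,d(Q-P)\le4B\delta_n .
\end{equation}
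Couple each observation from $P$ maximally with one from $Q$. The two samples then differ in $O(n\delta_n)$ observations on average. Let $F$ and $F'$ be their extensions.

Put $\delta_n'=\delta_n\vee\rho_n^2$. Lemma~\ref{lem:stable}(a) and \eqref{eq:center} give $\E\int|(F'-f_Q)-(F-f_0)|\le C\delta_n'$. By Markov's inequality and \eqref{eq:couple},
\[
\Delta_n(Q)\le C/k+kA_n(\delta_n')\qquad\text{for every integer }k\ge1 .
\]
So it suffices that $A_n(\delta_n')\to0$. This holds for $d=2$ by Theorem~\ref{thm:anti}, because $\rho_n^2=o(r_n)$. For $d\ge3$ it holds along any subsequence on which $\delta_n\ge ch$, because $\rho_n^2=h$.

It remains to treat subsequences on which $d\ge3$ and $\delta_n=o(h)$. There Lemma~\ref{lem:stable}(b), \eqref{eq:center} and \eqref{eq:couple} give $\Delta_n(Q)\le A_n(2\eps h)+o(1)$ for every $\eps>0$. Theorem~\ref{thm:anti} completes the step.

\step{Step 2: Necessity.}
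Fix $n$. Let $s_k(x)=\operatorname{sign}\sin(2\pi kx_1)$ and $c_1=1/\sup_{u\in I}|u|$. Define
\[
dQ_k=\{1+c_1\delta_ns_k(x)(y-f_0(x))\}\,dP .
\]
This is a law with $\TV(Q_k,P)\le\delta_n$. Its regression function is $f_0+\eta s_k$, where $\eta=c_1\delta_n\E\xi^2$.

As $k\to\infty$, any nonempty product of the functions $s_k(X_i)$ over distinct indices tends to zero weak-$*$ in $L^\infty(P^n)$. Indeed this is clear for product test functions, whose span is dense in $L^1$. Expanding $dQ_k^n/dP^n$ shows that $Q_k^n(S)\to P^n(S)$ for every Borel set $S$. In particular,
\[
H_k(t):=Q_k^n\{\hat f_n(x)-f_0(x)\le t\}\to H(t):=H_{n,P}(x,t)\quad\text{for all }x,t.
\]
For almost every $x$ we have $H_{n,Q_k}(x,t)=H_k(t\pm\eta)$. Whichever sign occurs, the Kolmogorov distance at $x$ is at least
\[
\min\{H_k(t+\eta)-H(t),\ H(t+\eta)-H_k(t)\},
\]
which tends to $H(t+\eta)-H(t)$. Fatou's lemma gives $\liminf_k\Delta_n(Q_k)\ge A_n(\eta)\ge cA_n(\delta_n)$.

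\step{Step 3: Part (b).}
Lemma~\ref{lem:basic}(b) gives $\E\int|\hat f_n-f_0|\le C\rho_n$. By Markov's inequality, $A_n(C\rho_n)\ge1/2$ for a larger $C$. Subadditivity of $\cC$ now shows that $A_n(\delta_n)$ stays away from zero. \qed

\subsection{Proof of Theorem~\ref{thm:anti} for $d\ge3$}

Fix $\eps,\gamma\in(0,1)$ and $K\ge1$, and put $\theta=\eps h$.

\step{Step 1: Slide the design.}
Define $\Phi:\cX\to\cX$ by $\Phi(x)_j=x_j+\theta x_j(1-x_j)$. This bijection and its inverse preserve the order, and
\begin{equation}\label{eq:gain}
f_0(\Phi x)-f_0(x)\ge c_0\theta x_1(1-x_1).
\end{equation}
Let $p_\theta=(p\circ\Phi)\det\nabla\Phi$. Uniformly on $\cX$, we have $p_\theta=p\,(1+\theta a+o(\theta))$, where
\[
a(x)=\sum_j\{x_j(1-x_j)\,\partial_j\log p(x)+1-2x_j\}
\]
is continuous.

Let $(X_i,V_i)$ be a Poisson process of intensity $n$ on $\cX\times\R$. With the function $q$ of Lemma~\ref{lem:levy}, put
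\[
\xi_i=q\big(V_i/p(X_i)\big),\qquad \xi_i'=q\big(V_i/p_\theta(X_i)\big).
\]
Consider the four data sets
\begin{align*}
D_0&=\{(X_i,\ f_0(X_i)+\xi_i):\xi_i\ne0\},\\
D_1&=\{(X_i,\ f_0(X_i)+\xi_i+\theta a(X_i)\kappa(\xi_i)):\xi_i\ne0\},\\
D_2&=\{(X_i,\ f_0(\Phi X_i)+\xi_i'):\xi_i'\ne0\},\\
D_3&=\{(\Phi X_i,\ f_0(\Phi X_i)+\xi_i'):\xi_i'\ne0\}.
\end{align*}
Write $\varphi^k$ and $F_k$ for the fit and extension of $D_k$. By Lemma~\ref{lem:levy}, both $D_0$ and $D_3$ are Poisson samples. Since $\Phi$ preserves the order in both directions, $F_2=F_3\circ\Phi$.

\step{Step 2: Compare $D_1$ with $D_2$.}
Let $J=\{i:\xi_i\ne0,\ \xi_i'\ne0\}$. Lemma~\ref{lem:levy} gives $|\xi_i'-\xi_i|\le C\theta$. By the same lemma and dominated convergence,
\begin{equation}\label{eq:marks}
\E\sum_{i\in J}|\xi_i'-\xi_i-\theta a(X_i)\kappa(\xi_i)|=o(n\theta).
\end{equation}

The points at which exactly one of $\xi_i,\xi_i'$ vanishes form a Poisson process on $\cX$ of intensity $n|p-p_\theta|\le Cn\theta$. Their responses are $f_0(X_i)+O(\theta)$. The functions $F_1$ and $F_2$ are bounded. By Lemmas~\ref{lem:kkt}(b), \ref{lem:max} and~\ref{lem:basic}(c), they converge to $f_0$ in probability, uniformly on compact subsets of $(0,1)^d$. The number of these unshared points has second moment $O((n\theta)^2)$, and on average at most $Ctn\theta$ of them lie within distance $t$ of $\partial\cX$. Hence the sum of their absolute residuals, in $D_1$ and in $D_2$, has expectation $o(n\theta)$.

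Apply Lemma~\ref{lem:kkt}(c) to $D_1$, with all responses raised by $\gamma\theta$, and to $D_2$. By \eqref{eq:gain}, the quantity $\{\gamma\theta-f_0(\Phi x)+f_0(x)\}_+$ is at most $\gamma\theta$ and vanishes outside a set of volume $C\gamma$. Together with \eqref{eq:marks}, this yields
\begin{equation}\label{eq:12}
\E\sum_{i\in J}(\varphi_i^1+\gamma\theta-\varphi_i^2)_+\le(C\gamma^2+o(1))\,n\theta .
\end{equation}

\step{Step 3: Compare $D_0$ with $D_2$.}
Lemma~\ref{lem:homog}(b) gives $\E\sum_i(\varphi_i^1-\varphi_i^0)^2=o(n\theta^2)$. Let $S$ consist of the design points of $D_0$ that are absent from $D_2$ or satisfy $\varphi_i^2<\varphi_i^0+\gamma\theta/2$. In the second case, either $|\varphi_i^1-\varphi_i^0|$ or $\varphi_i^1+\gamma\theta-\varphi_i^2$ exceeds $\gamma\theta/4$. By \eqref{eq:12} and Markov's inequality,
\[
\E\#S\le(C\gamma+o(1))\,n .
\]

\step{Step 4: Conclude.}
Suppose that $x$ is $K$-local for $D_0$ and that $\cW_K(x)$ misses $S$. Then $F_2(x)\ge F_0(x)+\gamma\theta/2$. Suppose also that $\Phi x$ is $K$-local for $D_3$, and that no design point of $D_3$ lies in $\cW_K(\Phi x)\setminus\{z:z\le x\}$. Then $F_3(x)\ge F_3(\Phi x)=F_2(x)$. The excluded region has volume at most $d(Kh)^{d-1}\theta=dK^{d-1}\eps/n$.

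Combining these observations with \eqref{eq:window}, we obtain
\[
\limsup_n\int_{\cX}\Pb\{F_3(x)<F_0(x)+\gamma\theta/2\}\,dx\le\alpha_K+CK^d\gamma+CK^{d-1}\eps,
\]
where $\alpha_K\to0$ as $K\to\infty$ by Lemma~\ref{lem:local}. The variables $F_3(x)$ and $F_0(x)$ have the same law. By \eqref{eq:shift}, the same bound therefore holds for $\limsup_n\int\cC(F_0(x);\gamma\eps h/2)\,dx$.

Since $n^{-1/2}=o(h)$, Lemma~\ref{lem:stable}(b) and \eqref{eq:couple} transfer this bound to $\limsup_nA_n(\gamma\eps h/6)$. It can be made arbitrarily small by choosing $K$ first and then $\gamma$ and $\eps$. As $A_n$ is nondecreasing, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:anti} for $d=2$}

Fix $\eps\in(0,1)$ and put
\[
\eta=\eps^4r_n,\qquad b=\rho_n/\eps,\qquad L=\rho_n^2/(\eps\eta).
\]
Since $n\rho_n^3r_n=1$, we have $nLb\eta^2=\eps^2$. Also $\eta\le\rho_n\le b$ for large $n$. Let $\varphi$ and $F$ belong to a genuine sample.

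\step{Step 1: Localize.}
A uniformly shifted square grid of mesh $L$ separates $X_i$ from $X_j$ with probability at most $\|X_i-X_j\|_1/L$. By Lemma~\ref{lem:basic}(b), there is therefore a deterministic grid for which the sum of $m_{ij}$ over separated pairs has expectation at most $Cn\rho_n^2/L=C\eps n\eta$.

Let $\varphi^\circ$ be obtained by fitting each cell of this grid separately. Delete the multipliers of the separated pairs. By Lemma~\ref{lem:kkt}(a), $\varphi$ is the cellwise fit to responses that differ from $(Y_i)$, in $\ell^1$, by at most twice the deleted mass. Lemmas~\ref{lem:kkt}(c) and~\ref{lem:basic}(b) give
\begin{equation}\label{eq:cell}
\E\sum_i|\varphi_i-\varphi_i^\circ|\le C\eps n\eta,\qquad \E\sum_i|\varphi_i^\circ-f_0(X_i)|\le Cn\rho_n .
\end{equation}

\step{Step 2: Raise the signal on a thin strip.}
For $k\in\mathbb Z$, let $\psi_k(t)=(1-|t/b-k|)_+$. Then $\sum_k|\psi_k(t)-\psi_k(t')|\le2|t-t'|/b$. Let $\varphi^{(k)}$ be the cellwise fit to the responses $Y_i+\eta\psi_k(f_0(X_i))$.

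The map $t\mapsto t+\eta\psi_k(t)$ is nondecreasing. By Lemma~\ref{lem:kkt}(a), the cellwise fit to $Y_i+\eta\psi_k(\varphi_i^\circ)$ is thus exactly $\varphi_i^\circ+\eta\psi_k(\varphi_i^\circ)$. Lemma~\ref{lem:kkt}(c) and \eqref{eq:cell} give
\[
\E\sum_{k,i}\big|\varphi_i^{(k)}-\varphi_i^\circ-\eta\psi_k(f_0(X_i))\big|\le\frac{4\eta}{b}\,\E\sum_i|\varphi_i^\circ-f_0(X_i)|\le C\eps n\eta .
\]
Choose $k(i)$, as a function of $X_i$, with $\psi_{k(i)}(f_0(X_i))\ge1/2$. The expected number of $i$ with $\varphi_i^{(k(i))}<\varphi_i^\circ+\eta/4$ is then at most $C\eps n$.

\step{Step 3: The perturbation is hard to detect.}
Condition on the design. Let $N_i$ count the points $X_j$ in the cell of $X_i$ with $|f_0(X_j)-f_0(X_i)|\le2b$. The variables $\varphi_i^{(k(i))}$ and $\varphi_i^\circ$ are the same function of two response vectors. These vectors differ by deterministic shifts, of size at most $\eta$, in at most $N_i$ coordinates.

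By Assumption~\ref{as:data}(d) and subadditivity of squared Hellinger distance, the two conditional laws are within $C\eta\sqrt{N_i}$ in total variation. Assumption~\ref{as:data}(b) gives $\E N_i\le1+CnLb$, so the expectation of this bound is at most $C(\eta+\eps)$.

Let $\beta_i$ be the value of $\cC(\varphi_i;\eta/12)$ conditional on the design. Step 2, \eqref{eq:shift}, \eqref{eq:couple} and \eqref{eq:cell} now give
\[
\E\sum_i\beta_i\le C(\eps+\eta)\,n .
\]

\step{Step 4: Pass to arbitrary points.}
Let $X_{\iota(x)}$ be the design point nearest to $x$ in the supremum norm. Consider those $x$ with $x\pm Kh\one\in\cX$, which make up all but $O(Kh)$ of the volume. With probability at least $1-e^{-cK^2}$, the point $X_{\iota(x)}$ is within $Kh$ of $x$. In that case
\[
|F(x)-\varphi_{\iota(x)}|\le F(x+Kh\one)-F(x-Kh\one).
\]
The right side has integral at most $CKh=o(\eta)$. Each index $i$ serves in this way for a set of $x$ of area at most $4K^2/n$. Applying \eqref{eq:couple} conditionally on the design, we get
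\[
\limsup_nA_n(\eps^4r_n/36)\le2e^{-cK^2}+CK^2\eps .
\]
Let $\eps\to0$ and then $K\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

It suffices to show that $\Delta_n(Q)\to0$ for every deterministic sequence $Q=Q_n$ satisfying Assumption~\ref{as:smooth}. Coverage then follows as in Theorem~\ref{thm:main}.

\step{Step 1: Interpolate.}
Let $u$ be the difference of the two densities on $\cZ\subset\R^3$. On some ball in $\cZ$ of radius $c\|u\|_\infty$, the function $u$ has constant sign and $|u|\ge\|u\|_\infty/2$. Testing against a $1$-Lipschitz tent on this ball gives $\mathsf W_1(Q,P)\ge c\|u\|_\infty^5$. Taylor's formula gives $\|\nabla u\|_\infty\le C\|u\|_\infty^{1/2}$. Thus $\|u\|_{C^1}\le\delta$ for some $\delta=o((\log n)^{-8})$, and we may take $\delta\ge(\log n)^{-9}$.

It follows that the design density of $Q$ is bounded above and below, and that $e=f_Q-f_0$ satisfies $\|e\|_{C^1}\le C\delta$. For $(\tilde X,\tilde Y)\sim Q$, put $\tilde\xi=\tilde Y-f_Q(\tilde X)$. Assumption~\ref{as:data}(d) implies $\|g(\cdot-\eta)-g\|_1\le C|\eta|$. So, for every $x$, the densities of $(\tilde X,\tilde\xi)$ and $(X,\xi)$ differ by at most $C\delta$ in $L^1$ of the second variable.

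Couple $(X_i,\xi_i)$ and $(\tilde X_i,\tilde\xi_i)$ maximally, and let $J$ be the set of indices at which they agree. On $\{i\notin J\}$, each of $X_i$ and $\tilde X_i$ has a subdensity bounded by $C\delta$. Let $F$, $F^\circ$ and $\tilde F$ be the extensions for
\[
\{(X_i,f_0(X_i)+\xi_i)\},\qquad\{(\tilde X_i,f_0(\tilde X_i)+\tilde\xi_i)\},\qquad\{(\tilde X_i,f_Q(\tilde X_i)+\tilde\xi_i)\}.
\]
Both $f_0$ and $f_Q$ have partial derivatives at least $c_0/2$ for large $n$. Lemmas~\ref{lem:kkt}(b), \ref{lem:max} and~\ref{lem:basic}(a) therefore give $\E\Lambda\le Cw_n$ for all three data sets, and
\[
\E\int\chi\le C\rho_n^2,\qquad\text{where }\chi=(F-f_0)^2+(F^\circ-f_0)^2 .
\]

\step{Step 2: Change the signal.}
The last two data sets have the same design. By Lemma~\ref{lem:kkt}(d) and (a), their residuals satisfy
\[
\sum_i(\tilde R_i-R_i^\circ)^2\le\sum_ie(\tilde X_i)(\tilde R_i-R_i^\circ)\le C\delta(\tilde\Lambda+\Lambda^\circ).
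\]
Here $R_i^\circ-\tilde R_i$ is the value at $\tilde X_i$ of $(\tilde F+f_0)-(F^\circ+f_Q)$, a difference of monotone functions. Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:signal}
\E\int|(\tilde F-f_Q)-(F^\circ-f_0)|\le C(\delta^{1/2}\rho_n+\rho_n^2).
\end{equation}

\step{Step 3: Change the design and the errors.}
Put $\Theta=F^\circ-F$. By \eqref{eq:vi}, $\sum_iR_i\Theta(X_i)\le0\le\sum_iR_i^\circ\Theta(\tilde X_i)$. For $i\in J$ we have $R_i-R_i^\circ=\Theta(X_i)$. Subtracting the two inequalities and adding the terms with $i\notin J$ gives
\[
\sum_i\Theta(X_i)^2\le\sum_{i\notin J}\{\tilde\xi_i\Theta(\tilde X_i)-\xi_i\Theta(X_i)\}+C\sum_{i\notin J}\{\chi(X_i)+\chi(\tilde X_i)\}.
\]
If $\Theta$ is replaced by a deterministic function, the first sum on the right has mean zero, because it equals the corresponding sum over all $i$. Lemma~\ref{lem:max} with $N=Cn\delta$ therefore bounds its expectation by $C\delta^{1/2}w_n$. The same lemma bounds the expectation of the second sum by $Cn\delta\,\E\int\chi+C\delta^{1/2}w_n$. By Lemma~\ref{lem:basic}(a),
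\[
\E\int|\Theta|\le C(\delta^{1/4}\rho_n+\rho_n^2).
\]
Since $r_n=\rho_n/(\log n)^2$, this bound and \eqref{eq:signal} are both $o(r_n)$. Markov's inequality, \eqref{eq:couple} and Theorem~\ref{thm:anti} give $\Delta_n(Q)\to0$. \qed

\section{Supporting lemmas}\label{sec:supp}

\subsection{Locality and stability}

\begin{lemma}\label{lem:local}
Let $d\ge3$. Suppose $D$ has responses in $[-B,B]$ and differs from a genuine sample in $O(nh)$ observations on average. Then
\[
\lim_{K\to\infty}\limsup_n\int_{\cX}\Pb(x\text{ is not $K$-local for }D)\,dx=0 .
\]
\end{lemma}

\begin{proof}
Fix $u>0$ with $\Pb(\xi<-2u)>0$. Fix $L\ge2$ and put $\eps=L^{-d}$. Call a genuine observation \emph{low} if its error is below $-2u$. Call a low observation $i$ \emph{good} if it belongs to $D$ and has a partner $i'$ in $D$ with
\[
\varphi_{i'}=\varphi_i,\qquad \eps h\one\le x_i-x_{i'}\le Lh\one .
\]
The other low observations are \emph{bad}.

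\step{Step 1: The expected number of bad observations is at most $(C/L+o(1))n$.}
By Lemma~\ref{lem:basic}(b), all but $O(nh)$ low observations, on average, belong to $D$ and have $|\varphi_i-f_0(x_i)|\le u$. For these, $R_i<-u$, and hence $\sum_lm_{li}>u$.

If $\|x_i-x_l\|_\infty>Lh$ for every $l$ with $m_{li}>0$, then $i$ contributes at least $uLh$ to $\Lambda$. Since $\E\Lambda\le Cnh$, there are at most $Cn/L$ such $i$ on average.

Each remaining $i$ has some $l\ne i$ with $\varphi_l=\varphi_i$ and $0\le x_i-x_l\le Lh\one$. If $i$ is bad, then either $l$ is not genuine, or $l$ is genuine and some coordinate of $x_i-x_l$ is below $\eps h$. A union bound shows that, with probability tending to one, no cube of side $2Lh$ contains more than $\log n$ genuine points. So the first case accounts for $O(nh\log n)+o(n)=o(n)$ observations on average. The expected number of pairs in the second case is at most $Cn^2(Lh)^{d-1}\eps h=Cn/L$.

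\step{Step 2: Most thin tubes contain a good point.}
For $j\le d$, define
\[
T_j(x)=\{z:\ x_j-Kh\le z_j\le x_j,\ \ x_k\le z_k\le x_k+\eps h\text{ for }k\ne j\}.
\]
Its volume is $K\eps^{d-1}/n$, and it lies in $\cX$ for all $x$ outside a set of volume $o(1)$. The number of low points in it is then binomial with mean at least $\mu=cK\eps^{d-1}$. By Chebyshev's inequality, this number exceeds $\mu/2$ with probability at least $1-4/\mu$. By Step 1 and Fubini's theorem,
\[
\int_{\cX}\Pb\{T_j(x)\text{ contains more than $\mu/2$ bad points}\}\,dx\le C/L+o(1).
\]
So all $d$ tubes contain good points, except with integrated probability $4d/\mu+C/L+o(1)$.

\step{Step 3: Good points force locality.}
Let $i$ be a good point in $T_j(x)$. Its partner $i'$ lies in $\cW_{K+L}(x)$. Any design point $x_l\le x$ whose $j$th coordinate is below $x_j-Kh$ satisfies $x_l\le x_i$. Hence $\varphi_l\le\varphi_i=\varphi_{i'}$. If this holds for every $j$, the maximum defining $F(x)$ is attained in $\cW_{K+L}(x)$. Let $n\to\infty$, then $K\to\infty$, and then $L\to\infty$.
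\end{proof}

\begin{lemma}\label{lem:stable}
Let $D$ be a genuine sample. Suppose $D'$ has responses in $[-B,B]$ and differs from $D$ in $O(n\delta_n)$ observations on average.
\begin{enumerate}
\item $\E\int|F-F'|\le C(\delta_n+\rho_n^2)$.
\item If $d\ge3$ and $\delta_n=o(h)$, then $\int\Pb\{|F(x)-F'(x)|>\eps h\}\,dx\to0$ for every $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ index the common observations. Residuals are bounded by $2B$, so Lemma~\ref{lem:kkt}(c) gives $\E\sum_{i\in J}|\varphi_i-\varphi_i'|\le Cn\delta_n$. Hence $\E\sum_{i\le n}|F-F'|(X_i)\le Cn\delta_n$, and (a) follows from Lemma~\ref{lem:basic}(a).

For (b), let $S$ consist of the design points of unshared observations, together with those in $J$ at which $|\varphi_i-\varphi_i'|>\eps h$. Then $\E\#S=o(n)$. If $x$ is $K$-local for both data sets and $\cW_K(x)$ misses $S$, then $|F(x)-F'(x)|\le\eps h$. Apply \eqref{eq:window} and Lemma~\ref{lem:local}.
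\end{proof}

\subsection{The effect of changing the design density}

In this subsection $d\ge3$. Note that $\E\kappa(\xi)=\int\{\ind(u>0)-\Gamma(u)\}\,du=\E\xi=0$.

\begin{lemma}\label{lem:levy}
There is a function $q:\R\to I$, vanishing outside $(-1,1)$, with the following properties.
\begin{enumerate}
\item The image under $q$ of Lebesgue measure on $\{q\ne0\}$ is the law of $\xi$.
\item For $v\ne0$, the map $\lambda\mapsto q(v/\lambda)$ is continuous on $(0,\infty)$. At all but one $\lambda$, it has derivative $\kappa(q(v/\lambda))/\lambda$.
\end{enumerate}
Moreover, $\{q\ne0\}$ is an interval of length one with the origin removed.
\end{lemma}

\begin{proof}
The map $\Psi(u)=\ind(u>0)-\Gamma(u)$ is a bijection from $I\setminus\{0\}$ onto $(-\Gamma(0),1-\Gamma(0))\setminus\{0\}$, with derivative $-g$. Let $q=\Psi^{-1}$ on the latter set and $q=0$ elsewhere. Part (a) is a change of variables. The function $q$ is continuous off the origin. Where $q(v)\ne0$, we have $-vq'(v)=\Psi(q(v))/g(q(v))=\kappa(q(v))$. Since $\kappa(0)=0$, part (b) follows.
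\end{proof}

Boxes are always parallel to the axes. We use the following gluing fact. A function that is monotone on each closed box of a finite tiling of a box is monotone on the whole box. To see this, move along one coordinate at a time.

Let $\zeta$ be a bounded centered random variable, $A$ a box, and $b\in(0,\infty)^d$. Take a Poisson process $(X_i)$ of intensity $\lambda$ on $A$, with independent marks $\zeta_i$ distributed as $\zeta$. Define
\[
M(\zeta;A,b,\lambda)=\E\sup\Big\{\sum_i\zeta_if(X_i):\ f\text{ monotone on }A,\ \ f(x)=b^\top x\text{ on }\partial A\Big\}.
\]
Subtracting a deterministic function from all the competitors $f$ does not change this expectation. Thus $M$ is nonnegative and invariant under translations of $A$. Also,
\begin{equation}\label{eq:scale}
M(\zeta;tA,b,\lambda)=t\,M(\zeta;A,b,t^d\lambda).
\end{equation}
By Jensen's inequality, adding independent points with centered marks can only increase such an expected supremum.

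\begin{lemma}\label{lem:cell}\leavevmode
\begin{enumerate}
\item There is $\tau(\zeta)\in[0,\infty)$ such that, for every $A$ and $b$,
\[
\lim_{\lambda\to\infty}\frac{M(\zeta;A,b,\lambda)}{|A|\,\lambda^{1-1/d}}=\tau(\zeta)\,(b_1\cdots b_d)^{1/d}.
\]
\item The function $s\mapsto\tau_s:=\tau(\xi+s\kappa(\xi))$ is Lipschitz, and it is differentiable at $s=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The substitution $z_j=b_jx_j$ reduces the claim to $b=\one$. Let $\tau(\zeta)$ be the supremum of the displayed ratio over all $A$ and $\lambda$. Fix $A$, $A'$ and $\lambda'$, and define $t$ by $t^d\lambda=\lambda'$. As $\lambda\to\infty$, a grid of translates of $tA'$ fills all but a vanishing fraction of $A$. Glue competitors on these translates, and use $\one^\top x$ on the rest of $A$. By \eqref{eq:scale},
\[
\liminf_{\lambda\to\infty}\frac{M(\zeta;A,\one,\lambda)}{|A|\lambda^{1-1/d}}\ge\frac{M(\zeta;A',\one,\lambda')}{|A'|(\lambda')^{1-1/d}}.
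\]
So the limit exists and equals the supremum. It is finite by Lemma~\ref{lem:max}.

(b) The functional $\tau$ is positively homogeneous, and subadditive on jointly defined variables. For a bounded centered $\omega$, split $\omega$ according to whether $|\omega|>t$. Applying Lemma~\ref{lem:max} to the two parts gives
\begin{equation}\label{eq:taubound}
\tau(\pm\omega)\le C\{t+\|\omega\|_\infty\Pb(|\omega|>t)^{1-1/d}\}\qquad(t>0).
\end{equation}
In particular, $\tau_s$ is Lipschitz. Next, points with mark zero play no role in $M$. Keeping a mark with probability $\beta$, and replacing it by zero otherwise, therefore multiplies $\tau$ by $\beta^{1-1/d}$.

Let $V$ be uniform on $[-2,2]$, and put $\zeta_\lambda=q(V/\lambda)$ for $\lambda\in[1/2,2]$. By Lemma~\ref{lem:levy}(a), $\zeta_\lambda$ is distributed as $\xi$ thinned with $\beta=\lambda/4$. By Lemma~\ref{lem:levy}(b), the centered variables $(\zeta_{1+s}-\zeta_1)/s-\kappa(\zeta_1)$ are uniformly bounded and tend to zero almost surely as $s\to0$. Subadditivity and \eqref{eq:taubound} give
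\[
4^{-(1-1/d)}\tau_s=\tau(\zeta_1+s\kappa(\zeta_1))=\tau(\zeta_{1+s})+o(s)=\Big(\frac{1+s}4\Big)^{1-1/d}\tau_0+o(s).\qedhere
\]
\end{proof}

Now let $(X_i,\xi_i)$ be the design points and errors of a Poisson sample. Fix a continuous function $a$ on $\cX$, and put
\[
\zeta_i^s=\xi_i+s\,a(X_i)\kappa(\xi_i),\qquad T(s)=\int_{\cX}\tau_{sa(x)}\,p(x)^{1-1/d}\prod_j\{\partial_jf_0(x)\}^{1/d}\,dx .
\]
By Lemma~\ref{lem:cell}(b) and dominated convergence, $T$ is differentiable at zero.

\begin{lemma}\label{lem:homog}\leavevmode
\begin{enumerate}
\item Let $F_n$ be uniformly bounded random monotone functions that converge to $f_0$ in probability, uniformly on compact subsets of $(0,1)^d$. Then, for every fixed $s$,
\[
\limsup_n\,w_n^{-1}\,\E\sum_i\zeta_i^s\,(F_n-f_0)(X_i)\le T(s).
\]
\item Let $\varphi^{(\theta)}$ be the fit to the responses $f_0(X_i)+\zeta_i^\theta$. If $\theta=O(h)$, then
\[
\E\sum_i\big(\varphi_i^{(\theta)}-\varphi_i^{(0)}\big)^2=o(nh^2).
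\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Part (a).}
Partition $\cX$ into cubes $A$ of side $t$. Let $\ell_A$ be the tangent affine function of $f_0$ at the center of $A$, and let $a_A$ be the value of $a$ there. There is $\omega=\omega(t)>0$, tending to zero with $t$, such that $|f_0-\ell_A|\le\omega t$ and $|a-a_A|\le\omega$ on every $A$.

Let $Z$ be the supremum of $|\sum_i\zeta_i^sf(X_i)|$ over monotone $f$ bounded by a common bound for $f_0$ and the $F_n$. Lemma~\ref{lem:max} gives $\E Z\le Cw_n$. The Poisson Poincar\'e inequality \citep[Chapter~18]{last2017} bounds the variance of a functional by the expected integral, against the intensity, of the squared change caused by adding one point. It gives $\operatorname{Var}Z\le Cn$, so $\E Z^2\le Cw_n^2$. Any event of vanishing probability thus contributes $o(w_n)$. We may therefore assume that $|F_n-f_0|\le\omega t$ on all cubes that do not touch $\partial\cX$.

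The cubes touching $\partial\cX$ form $2d$ boxes of volume at most $t$. By Lemma~\ref{lem:max}, they contribute at most $Ct^{1-1/d}w_n$. Any other cube contributes at most
\[
\E\sup\Big\{\sum_{X_i\in A}\zeta_i^sf(X_i):\ f\text{ monotone on }A,\ \ |f-\ell_A|\le2\omega t\Big\}.
\]
These competitors lie within $Ct$ of one constant. By Lemma~\ref{lem:max}, replacing $a(X_i)$ by $a_A$ costs at most $C\omega t(nt^d)^{1-1/d}=C\omega|A|w_n$.

Let $d_A(x)$ be the distance from $x$ to $\partial A$, and replace $f$ by
\[
f^\circ=\{f\vee(\ell_A-c_0d_A)\}\wedge(\ell_A+c_0d_A).
\]
The functions $\ell_A\pm c_0d_A$ are monotone, so $f^\circ$ is monotone. It equals $\ell_A$ on $\partial A$, and it equals $f$ where $d_A\ge2\omega t/c_0$. The remaining shell is a union of $2d$ boxes of volume at most $C\omega|A|$. By Lemma~\ref{lem:max}, this replacement costs at most $C\omega^{1-1/d}|A|w_n$.

Finally, raise the intensity to $n\max_Ap$. The contribution of $A$ is then at most
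\[
M\big(\xi+sa_A\kappa(\xi);\,A,\,\nabla\ell_A,\,n\max_Ap\big)+C\omega^{1-1/d}|A|w_n .
\]
Sum over $A$, apply Lemma~\ref{lem:cell}(a) as $n\to\infty$, and let $t\to0$. The Riemann sums converge to $T(s)$.

\step{Step 2: A matching lower bound.}
Let $\theta=\theta_n\to0$, possibly with $\theta_n\equiv0$, and put $e_i=\varphi_i^{(\theta)}-f_0(X_i)$. Lemmas~\ref{lem:kkt}(b) and~\ref{lem:max} give $\E\sum_ie_i^2\le Cw_n$. By Lemma~\ref{lem:basic}(c), part (a) applies to the extension of $\varphi^{(\theta)}$. We claim that
\begin{equation}\label{eq:lower}
\liminf_n\,w_n^{-1}\,\E\sum_i\xi_ie_i\ge T(0).
\end{equation}

Divide each cube $A$ of Step 1 into congruent small cubes of side $t_n\asymp h^{3/4}$. Let $\mathcal G_n$ be the class of monotone functions that equal $f_0$ on the boundaries of all the small cubes. Its members satisfy $|f-f_0|\le Ct_n$.

Let $b_A$ be the coordinatewise minimum of $\nabla f_0$ on $A$. If $f$ is a competitor with slope $b_A$ on a small cube in $A$, then $f(x)+f_0(x)-b_A^\top x$ is monotone and equals $f_0$ on the boundary of that cube. Gluing these functions, and lowering the intensity, gives
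\[
\E\sup_{f\in\mathcal G_n}\sum_i\xi_i(f-f_0)(X_i)\ge\sum_A\sum_{A'\subset A}M\big(\xi;A',b_A,n\min_Ap\big),
\]
where $A'$ runs over the small cubes. Since $nt_n^d\to\infty$, \eqref{eq:scale} and Lemma~\ref{lem:cell}(a) show that the right side, divided by $w_n$, converges to a Riemann sum for $T(0)$.

The least squares property says that, for every $f\in\mathcal G_n$,
\[
\sum_i\zeta_i^\theta e_i-\tfrac12\sum_ie_i^2\ \ge\ \sum_i\zeta_i^\theta(f-f_0)(X_i)-\tfrac12\sum_i(f-f_0)^2(X_i).
\]
Take the supremum over $f$ and then expectations. The last sum contributes $O(nt_n^2)=o(w_n)$. By Lemma~\ref{lem:max}, replacing $\zeta_i^\theta$ by $\xi_i$ on both sides costs $O(\theta w_n)$. Letting $n\to\infty$ and then $t\to0$ proves \eqref{eq:lower}.

\step{Step 3: Part (b).}
Subtracting \eqref{eq:lower} from part (a) gives, for every fixed $s$,
\[
\limsup_n\ s\,w_n^{-1}\,\E\sum_ia(X_i)\kappa(\xi_i)e_i\le T(s)-T(0).
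\]
Divide by $s$ and let $s\to0$ from each side. This shows that $w_n^{-1}\E\sum_ia(X_i)\kappa(\xi_i)e_i\to T'(0)$. The limit is the same for the given sequence $\theta_n$ and for $\theta_n\equiv0$. By Lemma~\ref{lem:kkt}(d),
\[
\E\sum_i\big(\varphi_i^{(\theta)}-\varphi_i^{(0)}\big)^2\le\theta\,\E\sum_ia(X_i)\kappa(\xi_i)\big(\varphi_i^{(\theta)}-\varphi_i^{(0)}\big)=o(|\theta|w_n)=o(nh^2).\qedhere
\]
\end{proof}

\section{Auxiliary results}\label{sec:aux}

The following properties of isotonic projection are essentially classical \citep{robertson1988}. When the designs agree, part (c) is an instance of the principle of \citet{crandall1980}.

\begin{lemma}\label{lem:kkt}
Let $D$ and $D'$ be data sets, possibly with repeated design points.
\begin{enumerate}
\item An order-respecting vector $\varphi$ is the fit of $D$ if and only if there are $m_{ij}\ge0$, vanishing unless $i\ne j$, $x_i\le x_j$ and $\varphi_i=\varphi_j$, such that
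\[
R_i=\sum_jm_{ij}-\sum_jm_{ji}.
\]
The fit lies between the smallest and the largest response.
\item If $f(x')-f(x)\ge c\|x'-x\|_1$ whenever $x\le x'$, then
\[
c\Lambda+\sum_i\{\varphi_i-f(x_i)\}^2\le\sum_i\{y_i-f(x_i)\}\{\varphi_i-f(x_i)\}.
\]
\item If $x_i=x_i'$ for all $i$ in a set $J$, then
\[
\sum_{i\in J}(\varphi_i-\varphi_i')_+\le\sum_{i\in J}(y_i-y_i')_++\sum_{i\notin J}|R_i|+\sum_{i\notin J}|R_i'|.
\]
\item If the designs agree, then $\sum_i(\varphi_i-\varphi_i')^2\le\sum_i(y_i-y_i')(\varphi_i-\varphi_i')$. The same holds with $R,R'$ in place of $\varphi,\varphi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equivalence in (a) is the Karush--Kuhn--Tucker condition. We always take the multipliers of least Euclidean norm. The range statement holds because clipping to the range of the responses preserves the order. By (a),
\begin{equation}\label{eq:vi}
\sum_iR_i\{f(x_i)-\varphi_i\}=-\sum_{i,j}m_{ij}\{f(x_j)-f(x_i)\},
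\end{equation}
which is nonpositive for monotone $f$. This gives (b). Applying \eqref{eq:vi} to both data sets gives $\sum_i(R_i-R_i')(\varphi_i-\varphi_i')\ge0$, which is equivalent to each inequality in (d).

For (c), let $S=\{x:F(x)>F'(x)\}$. If $m_{ij}>0$ and $x_j\in S$, then
\[
F(x_i)=F(x_j)>F'(x_j)\ge F'(x_i),
\]
so $x_i\in S$. Hence $\sum_{x_i\in S}R_i\ge0$. Likewise, $m_{ij}'>0$ and $x_i'\in S$ imply $x_j'\in S$, so $\sum_{x_i'\in S}R_i'\le0$. Now sum the identity $\varphi_i-\varphi_i'=y_i-y_i'-R_i+R_i'$ over those $i\in J$ with $x_i\in S$.
\end{proof}

The next bound is the standard chaining estimate for upper sets; see \citet{dudley2014}. Let $w(N)=N^{1/2}\log N$ for $d=2$ and $w(N)=N^{1-1/d}$ for $d\ge3$, so that $w(n)=w_n$.

\begin{lemma}\label{lem:max}
Let $(X_i,\zeta_i)$ be an i.i.d.\ sample or a Poisson process, with $|\zeta_i|\le1$. Let $A$ be a box and $N\ge2$. Suppose $\E\#\{i:X_i\in S,\ \zeta_i\ne0\}\le N|S|/|A|$ for all Borel $S\subset A$. Then
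\[
\E\sup_f\Big|\sum_{X_i\in A}\zeta_if(X_i)-\E\sum_{X_i\in A}\zeta_if(X_i)\Big|\le C_d\,w(N),
\]
where the supremum is over monotone $f:A\to[0,1]$.
\end{lemma}

\begin{proof}
Rescale $A$ to the unit cube. Since $f=\int_0^1\ind(f>t)\,dt$, it suffices to treat indicators of upper sets $U$. Let $Z(S)$ be the centered sum for the indicator of $S$.

Among the open dyadic cubes of side $2^{-k}$, let $U_k$ be the union of those contained in $U$, and let $U^k$ be the union of those meeting $U$. Both are upper sets of the grid. There are at most $\exp(C2^{k(d-1)})$ such sets, because fixing $d-2$ coordinates leaves a planar staircase. Each diagonal of the grid contains at most one cube of $U^k\setminus U_k$, so $|U^k\setminus U_k|\le d2^{-k}$.

Bernstein's inequality and a union bound give
\[
\E\max_U|Z(U_{k+1}\setminus U_k)|\le C\{N^{1/2}2^{k(d-2)/2}+2^{k(d-1)}\}.
\]
Choose $k_0$ with $2^{k_0}\asymp N^{1/d}$. The sum of these bounds over $k<k_0$, together with $\E\max_U|Z(U_0)|\le N^{1/2}$, is at most $Cw(N)$. Finally, $|Z(U\setminus U_{k_0})|$ is at most the number of points with $\zeta_i\ne0$ in $U^{k_0}\setminus U_{k_0}$, plus the mean of that number. By the same union bound, the maximum of this quantity over $U$ has expectation at most $CN^{1-1/d}$.
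\end{proof}

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item Let $X_1,\dots,X_n$ be i.i.d.\ with a bounded density $\pi$ on $\cX$. Let $\chi$ be a signed sum of a fixed number of uniformly bounded random monotone functions. Then $\E|n^{-1}\sum_i\chi(X_i)-\int\chi\pi|\le C\rho_n^2$. This covers $|f-f'|$ and $(f-f')^2$ for bounded monotone $f,f'$.
\item Suppose $D$ has responses in $[-B,B]$ and differs from a genuine sample in $O(w_n)$ observations on average. Then
\[
\E\Big[\Lambda+\sum_i\{\varphi_i-f_0(x_i)\}^2\Big]\le Cw_n .
\]
For a genuine sample, also $\E\int(F-f_0)^2\le C\rho_n^2$.
\item Let $(X_i)$ be the design of a Poisson sample, and let $F_n$ be monotone with $\sum_i(F_n-f_0)^2(X_i)=o_{\Pb}(n)$. Then $F_n\to f_0$ in probability, uniformly on compact subsets of $(0,1)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:max} with $\zeta_i=1$. For the two examples, write $|f-f'|=f\vee f'-f\wedge f'$, and expand $(f-f')^2$ after adding a constant that makes both functions nonnegative.

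For (b), apply Lemma~\ref{lem:kkt}(b) with $f=f_0$. Its right side is at most $\sum_i\xi_i(F-f_0)(X_i)$, summed over the genuine sample, plus a constant times the number of differing observations. Lemma~\ref{lem:max} bounds the expectation by $Cw_n$. The last claim of (b) then follows from (a).

For (c), fix a grid of mesh $t$. With probability tending to one, each of its cubes contains at least $cnt^d$ design points, and hence one at which $|F_n-f_0|\le t$. A point at distance at least $2t$ from $\partial\cX$ lies between such design points in the two diagonally adjacent cubes. By monotonicity, $|F_n-f_0|\le Ct$ there.
\end{proof}

\end{document}
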